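\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ones}{\mathbf 1}
\newcommand{\idm}{\mathbf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\diag}{\operatorname{\mathbf{diag}}}
\newcommand{\Expect}{\operatorname{\mathbf{E}}}
\newcommand{\Prob}{\operatorname{\mathbf{Prob}}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Analysis of Spectral Ranking by Seriation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the recovery guarantees obtained by Fogel, d'Aspremont and Vojnovic for SerialRank, which ranks $n$ items by sorting the Fiedler vector of a similarity matrix built from pairwise comparisons. We first obtain an explicit eigengap from a trace computation. We then derive both the $\ell_2$ bound on the Fiedler vector and the $\ell_\infty$ bound on the ranking from one residual identity. Apart from basic linear algebra, the proof only uses Bernstein's inequality for scalars and matrices. Finally, in a separate section, we add a leave-one-out estimate showing that order $n\log n$ comparisons suffice for the $\ell_\infty$ bound, which proves a conjecture of the same authors.
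\end{abstract}

\maketitle

\section{Introduction}

We consider $n$ totally ordered items whose order must be estimated from pairwise comparisons, most of which are missing and some of which are wrong. The SerialRank algorithm of \citet{FDV16} declares two items similar when they perform alike against the others, then orders the items by the spectral seriation method of \citet{ABH98}. The main results of \citep{FDV16} concern comparisons sampled and corrupted independently at random. At a fixed noise level, order $n\log^4 n$ comparisons make the Fiedler vector consistent in $\ell_2$ norm (Theorem~5.7 there\footnote{Statement numbers refer to the arXiv version.}), and order $n^{3/2}\log^4 n$ comparisons place every item within a small multiple of $n$ of its true rank (Theorem~5.10). The authors conjecture that the first sampling rate is also enough for the second conclusion.

Related guarantees are known for other estimators and models. \citet{WJJ13} bound the maximum displacement of the point score ranking using order $n\log n$ comparisons. \citet{CFMW19} prove entrywise bounds for Rank Centrality in the Bradley-Terry-Luce model. For noisy score differences, where the signal has rank two, \citet{DCT21} analyze an SVD method, and \citet{ZL23} reduce its $\ell_\infty$ sample complexity to order $n\log n$. \citet{NS21} prove consistency of spectral seriation for random graphs with independent edges. These results do not cover SerialRank, whose similarity matrix is quadratic in the observations. We know of no proof of the two theorems above besides the original one, and of no earlier solution to the conjecture.

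The original proof runs through ten statements and an appendix. It establishes concentration separately for the degrees, the comparison matrix, the similarity matrix and the product of the similarity matrix with the Fiedler vector. It obtains an unspecified eigengap from the spectral convergence theory of \citet{LBB08}, propagates the errors through the symmetric normalized Laplacian and back, then carries out a second perturbation analysis for the $\ell_\infty$ bound.

Here, we show that two observations make most of this unnecessary. First, the noiseless similarity is a Gram matrix and, after normalization, two explicit eigenvalues account for all but at most $2/9$ of its trace. This gives an eigengap of at least $1/9$ for every $n$, with no limit operator. Second, when the \emph{noisy} Fiedler vector is inserted in the \emph{noiseless} eigenvalue equation, the residual controls the error in $\ell_2$ and $\ell_\infty$ norms alike. One computation thus gives both theorems, and there is no need to expand perturbed inverses or square roots of the degree matrix. The resulting bounds are slightly stronger than the original ones, and we also check that the algorithm chooses the right one of the two sorting directions. From \citep{FDV16} we keep, and reprove, the linearity of the noiseless Fiedler vector. The expansion of the similarity in powers of the noise and the idea of reading an eigenvalue equation row by row also appear there.

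Section~\ref{s:clean} treats the noiseless problem. Section~\ref{s:pert} proves the two main results of \citep{FDV16}. Section~\ref{s:sparse}, which is not needed for them, proves the conjecture.

\section{Similarities, Spectrum \& Exact Recovery}\label{s:clean}

We begin with the algorithm, then describe the spectrum of the similarity matrix when every comparison is observed correctly.

\subsection{The SerialRank Algorithm}
Let $n\geq2$ and label the items so that the true rank of item $i$ is $\pi_i=i$. The comparison matrix has entries $C_{ij}=1$ if $i\geq j$ and $C_{ij}=-1$ otherwise. Its rows $i$ and $j$ differ in $|i-j|$ positions, so the similarity matrix is
\begin{equation}\label{eq:S}
S=\frac1n\ones\ones^T+\frac1{n^2}CC^T,\qquad S_{ij}=\frac{2(n-|i-j|)}{n^2}\in\Big(0,\frac2n\Big].
\end{equation}
This is the matrix of \citep{FDV16} up to a positive factor, which has no effect on eigenvectors. Let $D=\diag(S\ones)$. The \emph{Fiedler vector} $f$ of $S$ is the unit eigenvector, defined up to sign, for the second smallest eigenvalue of the normalized Laplacian $\idm-D^{-1}S$, i.e.\ for the second largest eigenvalue of $D^{-1}S$. SerialRank forms the similarity from the observed comparisons and sorts its Fiedler vector. Of the increasing and decreasing orders, it returns the one with fewer \emph{upsets}, an upset being an observed comparison that the order contradicts.

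\subsection{Fiedler Vector and Eigengap}
Let $x_i=i-(n+1)/2$, so $\ones^Tx=0$ and $\|x\|_2^2=(n^3-n)/12$. Since $\sum_j|i-j|=x_i^2+(n^2-1)/4$, the degrees are
\begin{equation}\label{eq:d}
d_i=(S\ones)_i=\frac{3n^2+1-4x_i^2}{2n^2}\in[1,2].
\end{equation}
Subtracting consecutive rows in \eqref{eq:S} gives, for any vector $v$,
\begin{equation}\label{eq:diff}
(Sv)_{i+1}-(Sv)_i=\frac2{n^2}\Big(\sum_{j>i}v_j-\sum_{j\leq i}v_j\Big).
\end{equation}

\begin{proposition}\label{prop:gap}
The two largest eigenvalues of $D^{-1}S$ are $1$ and $1/3$, with eigenvectors $\ones$ and $x$. All the others lie in $[0,2/9]$. In particular, we can take $f=x/\|x\|_2$, and $\|f\|_\infty\leq\sqrt{3/n}$.
\end{proposition}

\begin{proof}
By definition $S\ones=D\ones$. Using $\sum_{j>i}x_j=-\sum_{j\leq i}x_j=i(n-i)/2$ in \eqref{eq:diff}, and $x_{i+1}^3-x_i^3=3(i-n/2)^2+1/4$ in \eqref{eq:d}, we get
\[
(Sx)_{i+1}-(Sx)_i=\frac{2i(n-i)}{n^2},\qquad (Dx)_{i+1}-(Dx)_i=\frac{6i(n-i)}{n^2}.
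\]
The vector $Sx-Dx/3$ is therefore constant. It changes sign under $i\mapsto n+1-i$, so it is zero.

Now $D^{-1}S$ is similar to $D^{-1/2}SD^{-1/2}$, which is positive semidefinite by \eqref{eq:S}. The numbers $t_i=4x_i^2/n^2$ lie in $[0,1]$ and have mean at most $1/3$, and $4/(3-t)\leq(4+2t)/3$ on $[0,1]$ by convexity. Hence
\[
\Tr(D^{-1}S)=\sum_{i=1}^n\frac{2}{nd_i}\leq\frac1n\sum_{i=1}^n\frac4{3-t_i}\leq1+\frac13+\frac29 .
\]
The remaining eigenvalues are thus nonnegative, with sum at most $2/9$.
\end{proof}

As $x$ is strictly increasing and the true order has no upsets, SerialRank is exact on noiseless data. The corresponding statement for the unnormalized Laplacian \citep[Th.\,3.6]{FDV16} is not used below, and we give a direct proof in the Appendix.

\section{Perturbation Analysis}\label{s:pert}

We turn to missing and corrupted comparisons, with the same sampling model and the same normalized Laplacian as \citep[Section~5]{FDV16}.

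\medskip
\textbf{Model.} Each pair is compared with probability $q>0$, and each outcome is correct with probability $p$. We observe $\tilde C_{ij}=B_{ij}C_{ij}$, where $B$ is symmetric and the entries $B_{ij}$, $i\leq j$, are independent and equal to $0$, $1$, $-1$ with probabilities $1-q$, $qp$, $q(1-p)$. We set $\theta=2p-1$ and assume $\theta>0$ (if $p<1/2$, replace $\tilde C$ by $-\tilde C$, which does not change the similarity). The observed similarity and degree matrices are
\[
\tilde S=\frac1n\ones\ones^T+AA^T,\qquad \tilde D=\diag(\tilde S\ones),\qquad\text{where}\quad A=\frac{\tilde C}{nq\theta}=\frac Cn+E,
\]
and the last equality defines the noise matrix $E$. We write $\tilde f$ for the Fiedler vector of $\tilde S$ and $\tilde\pi$ for the ranking returned by SerialRank, with ties broken arbitrarily. Other conventions for diagonal entries are covered in the Appendix.

\medskip
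\textbf{Notations.} For $s\in\{2,\infty\}$, $\|\cdot\|_s$ denotes the $\ell_s$ norm and the operator norm it induces. The letter $c$ stands for a positive absolute constant which may change between occurrences. We measure the noise by
\[
\sigma^2=\frac1{nq\theta^2},\qquad \eps=4\sigma\sqrt{\log n}.
\]
All proofs assume $\eps\leq\eps_0$, for a small absolute constant $\eps_0\leq1/4$. Since $\eps^2\geq16(\log n)/n$, this also makes $n$ as large as we need.

\subsection{Results}
Both guarantees are contained in the following statement.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,c>0$ such that, if $\eps\leq\eps_0$, then with probability at least $1-1/n$ the Fiedler vector $\tilde f$ is well defined and, for a suitable choice of its sign,
\[
\|\tilde f-f\|_2\leq c\,\eps\qquad\text{and}\qquad\|\tilde\pi-\pi\|_\infty\leq c\,(\eps+\eps^2\sqrt n)\,n.
\]
\end{theorem}

Substituting the sampling rates yields Theorems~5.7 and~5.10 of \citep{FDV16}.

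\begin{corollary}\label{cor:fdv}
Let $\mu\in(0,1)$ and let $n$ exceed an absolute constant. With probability at least $1-1/n$,
\begin{enumerate}
\item[(i)] $\|\tilde f-f\|_2\leq c\mu/\sqrt{\log n}$, provided that $q>\log^4n/(\mu^2\theta^4n)$;
\item[(ii)] $\|\tilde\pi-\pi\|_\infty\leq c\mu n$, provided that $q>\log^4n/(\mu^2\theta^2\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\eps\leq4\mu/\log^{3/2}n$. In the second case we also have $\eps^2\sqrt n\leq16\mu^2/\log^3n$.
\end{proof}

Statement (ii) appears in \citep{FDV16} once with $\theta^4$ and once with $\theta^2$. The version above is the stronger one.

\subsection{Plan of the proof}
\begin{itemize}
\item \textbf{Step 1.} Bound the noise matrix $E$ by Bernstein's inequality.
\item \textbf{Step 2.} Bound $\tilde f-f$ in both norms by the residual $(S-D/3)\tilde f$.
\item \textbf{Step 3.} Pass from the Fiedler vector to the ranking.
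\end{itemize}
Steps 2 and 3 are deterministic.

\subsection{Step 1: Bounding the noise}
We recall Bernstein's inequality in the form given by \citet[Th.\,1.6]{Tro12}. If $Z_l$ are finitely many independent centered $m\times m$ matrices with $\|Z_l\|_2\leq b$, and both $\sum_l\Expect Z_lZ_l^T$ and $\sum_l\Expect Z_l^TZ_l$ have spectral norm at most $V$, then
\[
\Prob\Big(\Big\|\sum_lZ_l\Big\|_2\geq t\Big)\leq2m\exp\Big(\frac{-t^2/2}{V+bt/3}\Big),\qquad t>0.
\]
We always take $b=2\sigma^2$, $V=k\sigma^2$ and $t=k\eps$, with $k\in\{1,n\}$. As $\eps\leq1$, this gives
\begin{equation}\label{eq:bern}
\Prob\Big(\Big\|\sum_lZ_l\Big\|_2\geq k\eps\Big)\leq2m\exp\Big(\frac{-k\eps^2}{4\sigma^2}\Big)=2m\,n^{-4k}.
\end{equation}
The entries $E_{ij}=C_{ij}(B_{ij}/(q\theta)-1)/n$ are centered, with $|E_{ij}|\leq2\sigma^2$ and $\Expect E_{ij}^2\leq\sigma^2/n$. Within a row or a column they are independent. Hence, if a vector $v$ is independent of row $i$ of $B$, conditioning on $v$ and using \eqref{eq:bern} with $m=k=1$ shows that, with probability at least $1-4n^{-4}$,
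\begin{equation}\label{eq:row}
|(Ev)_i|\leq\eps\|v\|_\infty\quad\text{and}\quad|(E^Tv)_i|\leq\eps\|v\|_\infty.
\end{equation}

\begin{lemma}\label{lem:noise}
With probability at least $1-c/n^2$,
\begin{enumerate}
\item[(a)] $\|E\|_2\leq\eps$;
\item[(b)] all entries of $EC^T$ and of $E^T\ones$ lie in $[-\eps,\eps]$;
\item[(c)] $\|EE^T\ones\|_\infty\leq4\eps^2$;
\item[(d)] $\big|\sum_{i>j}E_{ij}\sign(\rho_i-\rho_j)\big|\leq\eps n$ for every permutation $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $e_1,\dots,e_n$ be the canonical basis and write $E$ as the sum of the independent matrices $E_{ij}(e_ie_j^T-e_je_i^T)$, $i<j$, and $E_{ii}e_ie_i^T$. Both variance matrices are diagonal, with entries $\sum_j\Expect E_{ij}^2\leq\sigma^2$, so \eqref{eq:bern} applies with $m=n$ and $k=1$.

For (b), apply \eqref{eq:row} for each $i$ to the $n$ rows of $C$, the last of which is $\ones^T$.

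For (c), let $z=E^T\ones$ and fix $i$. Set $v_i=0$, and $v_j=z_j-E_{ij}=\sum_{l\neq i}E_{lj}$ for $j\neq i$. This vector is independent of row $i$ of $B$, so \eqref{eq:row} applies. When (a) and (b) also hold, we have $\|v\|_\infty\leq2\eps$ and
\[
|(Ez)_i|\leq|(Ev)_i|+\sum_{j\neq i}E_{ij}^2+|E_{ii}z_i|\leq2\eps^2+\eps^2+\eps^2.
\]

For (d), apply \eqref{eq:bern} with $m=1$ and $k=n$ to each of the $n!\leq n^n$ permutations. The total probability of failure is at most $2n^{-3}+4n(n+1)n^{-4}+2n^{-3n}$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:noise}. Expanding $AA^T$ gives
\begin{equation}\label{eq:split}
\tilde S=S+F+EE^T,\qquad F=(EC^T+CE^T)/n.
\end{equation}
By (b), $|F_{ij}|\leq2\eps/n$, hence $\|F\|_2\leq2\eps$ and $\|F\|_\infty\leq2\eps$. Together with (a) and (c), this yields
\begin{equation}\label{eq:close}
\|\tilde S-S\|_2\leq3\eps,\qquad\|\tilde D-D\|_2=\|F\ones+EE^T\ones\|_\infty\leq3\eps.
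\end{equation}

\subsection{Step 2: Bounding $\|\tilde f-f\|_2$ and $\|\tilde f-f\|_\infty$}
The next lemma says that an approximate solution of the eigenvalue equation is close to the Fiedler vector. It is the classical residual bound, i.e.\ the one vector case of the theorem of \citet{DK70}, and we include its proof.

\begin{lemma}\label{lem:res}
Let $S'$ be symmetric and $D'$ diagonal, with $\|S'-S\|_2\leq\delta$ and $\|D'-D\|_2\leq\delta$, where $\delta\leq10^{-3}$. The second largest eigenvalue of $D'^{-1}S'$ is simple and within $4\delta$ of $1/3$. If $f'$ is a corresponding unit eigenvector, then for every unit vector $v$ and every $\nu$ with $|\nu-1/3|\leq4\delta$,
\[
\min_\pm\|v\pm f'\|_2\leq40\,\|(S'-\nu D')v\|_2.
\]
\end{lemma}

\begin{proof}
We have $D'\succeq\idm/2$. For a unit vector $u$, the quotient $t=u^TSu/u^TDu$ lies in $[0,1]$, so
\[
\Big|\frac{u^TS'u}{u^TD'u}-t\Big|=\frac{|u^T(S'-S)u-t\,u^T(D'-D)u|}{u^TD'u}\leq4\delta.
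\]
By the min-max principle, the ordered eigenvalues of $H=D'^{-1/2}S'D'^{-1/2}$, which are those of $D'^{-1}S'$, are within $4\delta$ of those in Proposition~\ref{prop:gap}. This proves the first claim, and shows that all eigenvalues but the second are at distance at least $1/9-8\delta\geq1/10$ from $\nu$.

Let $r=(S'-\nu D')v$, and write $v=af'+w$ with $D'^{1/2}w$ orthogonal to the eigenvector $D'^{1/2}f'$ of $H$. Expanding in an orthonormal eigenbasis of $H$ gives
\[
\|D'^{1/2}w\|_2\leq10\,\|(H-\nu\idm)D'^{1/2}v\|_2=10\,\|D'^{-1/2}r\|_2,
\]
hence $\|w\|_2\leq20\|r\|_2$. Since $v$ and $f'$ are unit vectors, $\big||a|-1\big|\leq\|w\|_2$, so $\min_\pm\|v\pm f'\|_2\leq2\|w\|_2$.
\end{proof}

By \eqref{eq:close} and the first claim of the lemma, $\tilde f$ is well defined and $\tilde S\tilde f=\tilde\nu\tilde D\tilde f$, with $|\tilde\nu-1/3|\leq12\eps$. Define the error and the residual
\[
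h=\tilde f-f,\qquad r=(S-D/3)\tilde f=(S-D/3)h.
\]
Lemma~\ref{lem:res} with $\delta=0$ gives $\|h\|_2\leq40\|r\|_2$ for a suitable sign of $\tilde f$, which we now fix. The same kind of bound holds in $\ell_\infty$ norm. Indeed, $h=3D^{-1}(Sh-r)$ and the rows of $S$ have Euclidean norm at most $2/\sqrt n$, so
\[
\|h\|_\infty\leq\frac{6}{\sqrt n}\|h\|_2+3\|r\|_\infty\leq243\,\|r\|_\infty.
\]
On the other hand, \eqref{eq:split} and $\tilde S\tilde f=\tilde\nu\tilde D\tilde f$ give the identity
\[
r=(\tilde\nu\tilde D-D/3-F)\tilde f-EE^T\tilde f.
\]
The matrix in parentheses has norm at most $c\eps$ on both $\ell_2$ and $\ell_\infty$, because $F$ does and $\tilde\nu\tilde D-D/3$ is diagonal with entries in $[-c\eps,c\eps]$. Therefore
\begin{equation}\label{eq:key}
\|h\|_s\leq c\eps\|\tilde f\|_s+c\|EE^T\tilde f\|_s,\qquad s\in\{2,\infty\}.
\end{equation}
Finally, $\|EE^T\tilde f\|_s\leq\|EE^T\tilde f\|_2\leq\eps^2$ and $\|\tilde f\|_s\leq\|f\|_s+\|h\|_s$. Moving $c\eps\|h\|_s$ to the left side, we obtain
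\begin{equation}\label{eq:both}
\|\tilde f-f\|_2\leq c\eps,\qquad\|\tilde f-f\|_\infty\leq c\Big(\frac\eps{\sqrt n}+\eps^2\Big).
\end{equation}

\subsection{Step 3: Bounding $\|\tilde\pi-\pi\|_\infty$}
Let $\rho_i$ be the position of $\tilde f_i$ when $\tilde f$ is sorted in increasing order, and let $\Delta=\|\rho-\pi\|_\infty$. The $k$th smallest entry of $\tilde f$ is within $\|h\|_\infty$ of $f_k$. Thus $\tilde f_i$ is within $\|h\|_\infty$ of both $f_i$ and $f_{\rho_i}$. Consecutive entries of $f$ differ by $1/\|x\|_2$, so
\[
\Delta\leq2\|x\|_2\|h\|_\infty\leq n^{3/2}\|h\|_\infty.
\]

It remains to compare $\rho$ with its reverse. Suppose $\Delta\leq n/20$. A pair inverted by $\rho$ satisfies $|i-j|<2\Delta$, so there are at most $2\Delta n\leq n^2/10$ such pairs. By Lemma~\ref{lem:noise}(d), the number of upsets of the reverse of $\rho$ minus the number of upsets of $\rho$ is
\[
\sum_{i>j}\tilde C_{ij}\sign(\rho_i-\rho_j)=q\theta\sum_{i>j}(1+nE_{ij})\sign(\rho_i-\rho_j)\geq q\theta\Big(\frac{n(n-1)}2-\frac{n^2}5-\eps n^2\Big)>0,
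\]
hence $\tilde\pi=\rho$. If instead $\Delta>n/20$, then trivially $\|\tilde\pi-\pi\|_\infty\leq20\Delta$. In both cases
\begin{equation}\label{eq:rank}
\|\tilde\pi-\pi\|_\infty\leq20\,n^{3/2}\|\tilde f-f\|_\infty.
\end{equation}
Together with \eqref{eq:both}, this proves Theorem~\ref{thm:main}.\qed

\section{Ranking from Sparse Comparisons}\label{s:sparse}

The term $\eps^2\sqrt n$ in Theorem~\ref{thm:main} comes from a single inequality, namely $\|EE^T\tilde f\|_\infty\leq\|EE^T\tilde f\|_2$. We remove it by the leave-one-out method, as used for eigenvectors by \citet{ZB18}, \citet{CFMW19} and \citet{AFWZ20}, and for degree normalized matrices by \citet{DLS21} and \citet{ZL23}. Because our noise is quadratic, we control $E^T\tilde f$ and $EE^T\tilde f$ together.

\begin{theorem}\label{thm:sparse}
There are absolute constants $\eps_0,c>0$ such that, if $\eps\leq\eps_0$, then with probability at least $1-1/n$, for a suitable sign of $\tilde f$,
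\[
\|\tilde f-f\|_\infty\leq c\,\eps/\sqrt n\qquad\text{and}\qquad\|\tilde\pi-\pi\|_\infty\leq c\,\eps n.
\]
\end{theorem}

For $\mu\in(0,1)$, the maximum displacement is thus at most $\mu n$ as soon as $q\geq c\log n/(\mu^2\theta^2n)$. In particular, the conclusion of Corollary~\ref{cor:fdv}(ii) holds under the hypothesis of~(i), as conjectured in \citep[Section~5.1]{FDV16}.

\begin{proof}
For a vector $u$, define
\[
N(u)=\eps\|u\|_\infty+\|E^Tu\|_\infty+\|EE^Tu\|_\infty.
\]
It is enough to show that $N(\tilde f)\leq4\eps\|\tilde f\|_\infty$. Indeed, \eqref{eq:key} then gives $\|h\|_\infty\leq c\eps\|\tilde f\|_\infty$, hence $\|h\|_\infty\leq c\eps\|f\|_\infty$, and we conclude by \eqref{eq:rank}.

Fix $i$, and let $E'$ be $E$ with row and column $i$ set to zero. Define $A'$, $S'$, $D'$ from $E'$ in the same way as $A$, $\tilde S$, $\tilde D$ from $E$. Let $f'$ be the Fiedler vector of $S'$ whose first nonzero entry is positive, or $f'=0$ if it is not well defined. Both $f'$ and $E'^Tf'$ are independent of row $i$ of $B$. At the cost of an additional failure probability $8n^{-3}$, we may therefore assume that, for every $i$, these two vectors (and hence their opposites) satisfy \eqref{eq:row}. Since $\|E\|_2\leq\eps$, whenever $v$ satisfies \eqref{eq:row} we have, for every vector $u$,
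\begin{equation}\label{eq:near}
\max\big(|(Eu)_i|,|(E^Tu)_i|\big)\leq\eps\|v\|_\infty+\eps\|u-v\|_2\leq\eps\|u\|_\infty+2\eps\|u-v\|_2.
\end{equation}

We first compare $S'$ with $\tilde S$. The matrix $W=E-E'$ is supported on row and column $i$, so for every $y$,
\[
\|Wy\|_2\leq|(Ey)_i|+\eps|y_i|,\qquad\|W^Ty\|_2\leq|(E^Ty)_i|+\eps|y_i|\leq N(y).
\]
For $y=A^Tu=C^Tu/n+E^Tu$ we have $\|y\|_\infty\leq\|u\|_\infty+\|E^Tu\|_\infty$, and Lemma~\ref{lem:noise}(b) gives $\|Ey\|_\infty\leq\eps\|u\|_\infty+\|EE^Tu\|_\infty$. Hence $\|WA^Tu\|_2\leq2N(u)$. As $\tilde S-S'=WA^T+A'W^T$ and $\|A'\|_2\leq1+\eps\leq2$, we get
\begin{equation}\label{eq:loo}
\|(\tilde S-S')u\|_2\leq4N(u)\quad\text{for every }u.
\end{equation}
By Lemma~\ref{lem:noise}, $N(\ones)\leq3\eps$, so the diagonal $(\tilde S-S')\ones$ of $\tilde D-D'$ has \emph{Euclidean} norm at most $12\eps$.

We next compare $f'$ with $\tilde f$. We have $\|D'-D\|_2\leq15\eps$ and $\|S'-S\|_2\leq2\|E'\|_2+\|E'\|_2^2\leq3\eps$, so Lemma~\ref{lem:res} applies with $\delta=15\eps$, $\nu=\tilde\nu$ and $v=\tilde f$. The residual satisfies
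\[
\|(S'-\tilde\nu D')\tilde f\|_2=\|(S'-\tilde S)\tilde f+\tilde\nu(\tilde D-D')\tilde f\|_2\leq4N(\tilde f)+12\eps\|\tilde f\|_\infty\leq16N(\tilde f).
\]
After changing the sign of $f'$ if necessary, we deduce
\[
\|\tilde f-f'\|_2\leq cN(\tilde f),\qquad\|E^T\tilde f-E'^Tf'\|_2\leq\|W^T\tilde f\|_2+\eps\|\tilde f-f'\|_2\leq cN(\tilde f).
\]

Now apply \eqref{eq:near} with $(u,v)=(\tilde f,f')$ and with $(u,v)=(E^T\tilde f,E'^Tf')$. This gives
\[
|(E^T\tilde f)_i|\leq\eps\|\tilde f\|_\infty+c\eps N(\tilde f),\qquad|(EE^T\tilde f)_i|\leq c\eps N(\tilde f).
\]
Maximizing over $i$ yields $N(\tilde f)\leq2\eps\|\tilde f\|_\infty+c\eps N(\tilde f)$, which is the required bound once $c\eps\leq1/2$.
\end{proof}

\section{Conclusion}

The guarantees for SerialRank follow from a trace bound, Bernstein's inequality and one residual identity. This identity also isolates the term responsible for the extra factor $\sqrt n$ in the original sampling rate, and a leave-one-out estimate removes it. At fixed noise level and precision, the number of comparisons required is then of the same order as the number needed to connect the comparison graph. We have not optimized constants. Like those of \citep{FDV16}, our noisy bounds concern the normalized Laplacian and uniform sampling, and we leave other sampling schemes open.

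\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48(3).

\bibitem[Atkins et~al.(1998)]{ABH98}
J.~E. Atkins, E.~G. Boman and B.~Hendrickson (1998). A spectral algorithm for seriation and the consecutive ones problem. \emph{SIAM Journal on Computing} 28(1), 297--310.

\bibitem[Chen et~al.(2019)]{CFMW19}
Y.~Chen, J.~Fan, C.~Ma and K.~Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics} 47(4). arXiv:1707.09971.

\bibitem[d'Aspremont et~al.(2021)]{DCT21}
A.~d'Aspremont, M.~Cucuringu and H.~Tyagi (2021). Ranking and synchronization from pairwise measurements via SVD. \emph{Journal of Machine Learning Research} 22. arXiv:1906.02746.

\bibitem[Davis and Kahan(1970)]{DK70}
C.~Davis and W.~M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7(1), 1--46.

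\bibitem[Deng et~al.(2021)]{DLS21}
S.~Deng, S.~Ling and T.~Strohmer (2021). Strong consistency, graph Laplacians, and the stochastic block model. \emph{Journal of Machine Learning Research} 22.

\bibitem[Fogel et~al.(2016)]{FDV16}
F.~Fogel, A.~d'Aspremont and M.~Vojnovic (2016). Spectral ranking using seriation. \emph{Journal of Machine Learning Research} 17, 1--45. arXiv:1406.5370.

\bibitem[Natik and Smith(2021)]{NS21}
A.~Natik and A.~Smith (2021). Consistency of spectral seriation. arXiv:2112.04408.

\bibitem[Tropp(2012)]{Tro12}
J.~A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12(4), 389--434.

\bibitem[von Luxburg et~al.(2008)]{LBB08}
U.~von Luxburg, M.~Belkin and O.~Bousquet (2008). Consistency of spectral clustering. \emph{Annals of Statistics} 36(2), 555--586.

\bibitem[Wauthier et~al.(2013)]{WJJ13}
F.~L. Wauthier, M.~I. Jordan and N.~Jojic (2013). Efficient ranking from pairwise comparisons. \emph{Proceedings of the 30th International Conference on Machine Learning}.

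\bibitem[Zhong and Boumal(2018)]{ZB18}
Y.~Zhong and N.~Boumal (2018). Near-optimal bounds for phase synchronization. \emph{SIAM Journal on Optimization} 28(2).

\bibitem[Zhong and Ling(2023)]{ZL23}
Z.~S. Zhong and S.~Ling (2023). Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808.

\end{thebibliography}

\section{Appendix}

We record two complements, neither of which is used in the proofs above.

\subsection{Exact recovery with the unnormalized Laplacian}
The next result is Theorem~3.6 of \citep{FDV16}, where it is deduced from the theory of Robinson matrices in \citep{ABH98}. Our proof is a discrete version of the differential equation which the appendix of \citep{FDV16} derives in the limit $n\to\infty$.

\begin{proposition}
Every eigenvector $v$ for the second smallest eigenvalue $\lambda$ of $D-S$ is strictly monotonic. Sorting it in the direction with fewer upsets therefore gives the true ranking.
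\end{proposition}

\begin{proof}
As $S$ has positive entries, $D-S$ is positive semidefinite with kernel spanned by $\ones$, so $v$ is not constant. The test vector $e_1-e_n$ is orthogonal to $\ones$ and gives $\lambda\leq d_1-S_{11}+S_{1n}<d_1=\min_id_i$. Hence $g_i=d_i-\lambda>0$ for all $i$. We have $g_iv_i=(Sv)_i$ and $g_i=(S\ones)_i-\lambda$. Taking second differences by means of \eqref{eq:diff}, we get for $1<i<n$
\[
g_{i+1}v_{i+1}-2g_iv_i+g_{i-1}v_{i-1}=-\frac{4v_i}{n^2}=(g_{i+1}-2g_i+g_{i-1})\,v_i,
\]
that is, $g_{i+1}(v_{i+1}-v_i)=g_{i-1}(v_i-v_{i-1})$. The increments of $v$ are thus all positive or all negative.
\end{proof}

\subsection{Conventions for diagonal entries}
Some proofs in \citep{FDV16} set the diagonal of $E$, or that of $\tilde S-S$, to zero. Theorems~\ref{thm:main} and~\ref{thm:sparse} also hold under these conventions. Setting $E_{ii}=0$ preserves every property of $E$ that we used. Resetting the diagonal of $\tilde S$ to that of $S$ subtracts from both $\tilde S$ and $\tilde D$ a diagonal matrix of norm at most $3\eps$, which only changes the constants in \eqref{eq:close} and \eqref{eq:key}. In Section~\ref{s:sparse} we then reset the diagonal of $S'$ as well. In terms of the Frobenius norm, this adds at most
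\[
\|\tilde S-S'\|_F\|u\|_\infty\leq4\|W\|_F\|u\|_\infty\leq8\eps\|u\|_\infty\leq8N(u)
\]
to the right side of \eqref{eq:loo}, and again only the constants change.

\end{document}
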